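\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\pt}[1]{\par\vspace{3mm}{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE TAIL OF MAXIMUM DISTRIBUTION}\\ \vspace{2mm}
{\bf FOR RANDOM FIELDS SPANNED BY CHARACTERS,}\\ \vspace{2mm}
{\bf AND THE $\Lambda(p)$ PROBLEM WITH VECTOR COEFFICIENTS.}\\
\vspace{5mm}
{\sc Abstract.}
\end{center}

Let $\Gamma$ be a set of characters of a compact abelian group. Consider the almost surely bounded random fields whose values lie in the closed linear span of $\Gamma$. We prove that the exponents $p$ for which the maxima of all these fields belong to $L_p$ form an open interval $(0,p_\Gamma)$. They are also the exponents for which $\Gamma$ satisfies Kahane's inequality in all Banach spaces. Every value $p_\Gamma\in[0,\infty]$ is attained by a set of Walsh functions whose linear combinations have moment growth arbitrarily close to the Gaussian one. If $p_\Gamma>0$, the optimal tail of the maximum is submultiplicative, and every positive submultiplicative tail occurs up to a logarithmic factor.

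We also prove Kahane's inequality with $p=4$ for certain sets of $2^{\alpha n}$ characters of $\F^n$, and with every $p$ for the signs of a random quadratic form over $\F$.

\section{Notations. Statement of problem.}

The hypothesis $H$ of Ostrovsky \cite{O} concerns an almost surely bounded field $\theta(t)$ whose values are bounded in an Orlicz space. It asserts that $\sup_t|\theta(t)|$ belongs to every essentially larger Orlicz space. Ostrovsky and Sirota \cite{OS1} refuted it by a sequence of disjoint functions; see also \cite{OS2}.

The conclusion of $H$ does hold for centered Gaussian fields \cite{Fe}, for Rademacher series \cite{Ka} and for Rademacher chaos, with the Orlicz function given by the degree \cite{Bo}. In each of these cases all the values $\theta(t)$ lie in one fixed linear space, and this space determines a bound for the tail of the maximum.

\vspace{3mm}
{\bf We ask which tails of the maximum a linear space can impose in this way. We study the question for spaces spanned by characters.}

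\vspace{4mm}
{\sc Definitions.}

\pt{A.} The probability space $(\Omega,\PP)$ is a compact abelian group with its Haar measure, and $\Gamma$ is a set of its characters. The Walsh functions are the characters of $\{-1,1\}^{\mathbb N}$. A {\it $\Gamma$-polynomial} is a finite sum $f=\sum_{\gamma\in\Gamma}x_\gamma\gamma$ with coefficients in an arbitrary complex Banach space. We write
$$
G_f(u)=\PP(\|f\|>u),\qquad |f|_p=(\E\|f\|^p)^{1/p},\quad 0<p<\infty .
$$
A {\it $\Gamma$-field} is a countable family $\theta(t)$ of elements of the closed linear span of $\Gamma$ in $L_2$. It is {\it bounded} if $\theta^*=\sup_t|\theta(t)|$ is almost surely finite.

\pt{B.} A non-increasing function $\tau:[1,\infty)\to[0,\infty)$ is a {\it tail bound} for $\Gamma$ if each bounded $\Gamma$-field has a constant $C=C(\theta)$ such that
$$
\PP(\theta^*>Cu)\le\tau(u),\qquad u\ge1 .
$$
We write $\tau_1\preceq\tau_2$ if $\tau_1(Cu)\le\tau_2(u)$ for some $C\ge1$ and all $u\ge1$. The function $\tau$ is {\it submultiplicative} if $\tau(uv)\le\tau(u)\tau(v)$ for all $u,v\ge1$.

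\pt{C.} Let $0<r<p$. The set $\Gamma$ satisfies {\it Kahane's inequality} with exponent $p$ if there is $K<\infty$ such that
$$
|f|_p\le K\,|f|_r\quad\mbox{for all $\Gamma$-polynomials in all Banach spaces.} \eqno(1)
$$
The same condition for scalar coefficients defines Rudin's $\Lambda(p)$ sets \cite{Ru}.

\pt{D.} The letters $C,c$ denote positive constants which may change from line to line. For Rademacher sums we use the contraction principle, Khintchine's inequality $|h|_p\le\sqrt p\,|h|_2$ for $p\ge2$, and its vector form $|f|_p\le C\sqrt p\,|f|_1$ for $p\ge1$; see \cite{Ka}, \cite{P2}.

\vspace{4mm}
{\sc Earlier results.}

\vspace{2mm}
For scalar coefficients and $p<2$, a $\Lambda(p)$ set is a $\Lambda(p+\epsilon)$ set (Bachelis and Ebenstein \cite{BE}; see also Hare \cite{Ha}). For each $p>2$, Bourgain \cite{Bou} constructed a $\Lambda(p)$ set which is not $\Lambda(q)$ for any $q>p$.

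For vector coefficients the closest result is due to Pisier \cite{P1}, \cite{P2}; see also \cite{P3}. If the scalar $\Gamma$-polynomials satisfy $|h|_p\le C\sqrt p\,|h|_2$ for all $p\ge2$, then $\Gamma$ is a Sidon set, and the same inequality holds in all Banach spaces. The maximum of every bounded $\Gamma$-field is then subgaussian. This theorem and Borell's theorem on chaos give all exponents at once, with constants polynomial in $p$. We know of no earlier description of the possible exponents in (1).

Theorem 1 below shows that the exponents in (1) always form an open interval, in contrast with Bourgain's theorem. Theorem 2 shows that every interval $(0,p)$ occurs in the Walsh system, and that Pisier's conclusion fails when $\sqrt p$ is multiplied by any factor tending to infinity. Section 3 gives large sets of characters which satisfy (1).

\section{Main results.}

{\bf Theorem 1.} {\it Let $\Gamma$ be any set of characters.

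\pt{A.} Exactly one of the following two cases occurs.

No function tending to zero is a tail bound for $\Gamma$. We then put $p_\Gamma=0$.

There is a submultiplicative tail bound $\tau_\Gamma$, tending to zero, such that $\tau_\Gamma\preceq\tau$ for every tail bound $\tau$. We then put
$$
p_\Gamma=\lim_{u\to\infty}\frac{\log(1/\tau_\Gamma(u))}{\log u}\in(0,\infty].
$$

\pt{B.} For $0<r<p<\infty$ the following are equivalent:

{\rm (i)} $p<p_\Gamma$;

{\rm (ii)} the inequality $(1)$ holds;

{\rm (iii)} $\theta^*\in L_p$ for every bounded $\Gamma$-field.

\vspace{2mm}
In {\rm (iii)} and in the definition of a tail bound it suffices to consider almost surely continuous fields on the compact space $T=\{1,2,\dots,\infty\}$.}

\pt{Proof.} We use random translations, as in Stein's maximal principle \cite{St}, and the argument of Gehring's lemma \cite{Ge}.

\pt{1.} For $0<\delta\le1/2$ and $u\ge1$ let
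$$
\rho_\delta(u)=\sup\{G_f(u)/G_f(1):\ 0<G_f(1)\le\delta\},
$$
where $f$ runs over the $\Gamma$-polynomials and $\sup\emptyset=0$. By rescaling,
$$
G_f(\lambda u)\le\rho_\delta(u)\,G_f(\lambda)\quad\mbox{whenever } G_f(\lambda)\le\delta. \eqno(2)
$$
Hence $\rho_\delta$ is submultiplicative.

It is also a tail bound. Given a bounded field, choose $\lambda$ with $\PP(\theta^*>\lambda/2)<\delta$. A finite subfamily, regarded as a vector in $\ell_\infty^m$, is an $L_2$ limit of $\Gamma$-polynomials $f$, and these eventually satisfy $G_f(\lambda)\le\delta$. By (2), the maximum of the subfamily exceeds $2\lambda u$ with probability at most $\rho_\delta(u)$. Now let the subfamily increase.

\pt{2.} Let $\tau$ be a tail bound, at least for continuous fields on $T$. We claim that for some $\delta\le1/2$ and $C\ge1$
$$
G_f(1)\le\delta\ \Rightarrow\ G_f(Cu)\le\tau(u)\ \mbox{ for all } u\ge1. \eqno(3)
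$$
Otherwise there are $f_k$ and $u_k$ with $G_{f_k}(1)\le2^{-k}$ and $G_{f_k}(k^2u_k)>\tau(u_k)$. For each $k$ choose finitely many functionals $x^*$ of norm one such that $\max|x^*f_k|\ge\|f_k\|/2$. List all the variables $x^*f_k/k$, in order of increasing $k$, as $\theta(1),\theta(2),\dots$, and put $\theta(\infty)=0$. This field is almost surely continuous by the Borel--Cantelli lemma. But $\PP(\theta^*>ku_k/2)>\tau(u_k)$ for every $k$, a contradiction. By the approximation in step 1, (3) gives the bound $\tau$ for all bounded fields.

The same construction, with $|f_k|_p>k^2$, shows that (iii) implies
$$
G_f(1)\le\delta\ \Rightarrow\ |f|_p\le C \eqno(4)
$$
for some $\delta\le1/2$ and $C$.

\pt{3.} Suppose $0<G_f(1)\le\delta$. Put $N=\lfloor\delta/G_f(1)\rfloor\ge\delta/(2G_f(1))$, and consider
$$
F(\omega)=(f(\omega+\omega_1),\dots,f(\omega+\omega_N))
$$
with the maximum norm. For any $\omega_i$ this is a $\Gamma$-polynomial with $G_F(1)\le\delta$. If the $\omega_i$ are independent and Haar distributed, then $\|F\|$ is the maximum of $N$ independent copies of $\|f\|$. Applying (3) to $F$ and averaging, we get
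$$
\tfrac12NG_f(Cu)\le1-(1-G_f(Cu))^N\le\tau(u).
$$
Thus every tail bound $\tau$ has constants $\delta,C$ such that
$$
\rho_\delta(Cu)\le4\tau(u)/\delta,\qquad u\ge1. \eqno(5)
$$

If some tail bound tends to zero, we can therefore fix $\delta$ with $\rho_\delta\to0$. Put $\tau_\Gamma=\rho_\delta$. Let $\tau$ be any tail bound, with constants $\delta',C$ in (5), and choose $C_1$ with $\rho_\delta(C_1)\le\delta'/4$. If $G_f(1)\le\delta$, then $G_f(C_1)\le\delta'G_f(1)/4$, and so
$$
G_f(C_1Cu)\le\rho_{\delta'}(Cu)\,G_f(C_1)\le\tau(u)\,G_f(1).
$$
Hence $\tau_\Gamma\preceq\tau$. The limit defining $p_\Gamma$ exists and is positive by submultiplicativity. This proves A.

\pt{4.} Under (i) we have $\rho_\delta(u)\le Cu^{-q}$ for some $q>p$. This gives (iii). It also gives (ii), by (2) with $\lambda=\delta^{-1/r}|f|_r$.

We have seen that (iii) implies (4). So does (ii): if $G_f(1)\le\delta$, then H\"older's inequality gives $|f|_r^r\le1+K^r\delta^{1-r/p}|f|_r^r$, and we take $\delta$ small. It remains to deduce (i) from (4).

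Let $g=\|f\|$, and apply (4) to the polynomial $F$ of step 3. Keeping only the event that exactly one of the $N$ copies exceeds $1$, we obtain $\frac12N\,\E[g^p;\,g>1]\le C^p$. After rescaling, this says that
$$
\E[g^p;\,g>\lambda]\le A\lambda^pG_f(\lambda)\quad\mbox{whenever }G_f(\lambda)\le\delta,\qquad A=4C^p/\delta.
$$
Let $G_f(1)\le\delta$ and $I(\lambda)=\int_\lambda^\infty pv^{p-1}G_f(v)\,dv$. For almost all $\lambda\ge1$,
$$
I(\lambda)\le A\lambda^pG_f(\lambda)=-(A/p)\,\lambda I'(\lambda).
$$
Therefore
$$
(2^p-1)\lambda^pG_f(2\lambda)\le I(\lambda)\le I(1)\lambda^{-p/A}\le A\,G_f(1)\lambda^{-p/A}.
$$
So $\rho_\delta(u)\le Cu^{-p-p/A}$, and $p_\Gamma>p$. \hfill$\Box$

\vspace{4mm}
The next theorem is a converse to Theorem 1.

\pt{Theorem 2.} {\it Let $\psi$ be positive and continuous on $[2,\infty)$, with $\psi(p)/\sqrt p\to\infty$. Let $\tau:[1,\infty)\to(0,1]$ be non-increasing and submultiplicative, with $\tau(u)\to0$. There is a set $\Gamma$ of non-constant Walsh functions with the following properties.

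\pt{A.} All scalar $\Gamma$-polynomials satisfy $|h|_p\le C\psi(p)\,|h|_2$, $p\ge2$.

\pt{B.} There is $b<\infty$ such that every bounded $\Gamma$-field satisfies, with some $C=C(\theta)$,
$$
\PP\Big(\theta^*>C\,u\,\log^b\frac{e}{\tau(u)}\Big)\le\tau(u),\qquad u\ge1.
$$

\pt{C.} $\tau\preceq\tau_\Gamma$.

\vspace{2mm}
There is also a set of non-constant Walsh functions with property A and $p_\Gamma=0$.}

\vspace{3mm}
Take $\tau(u)=u^{-p}$, or $\tau(u)=\exp(-\log^2u)$ for $p=\infty$. Together with Theorem 1 this gives the following.

\pt{Corollary.} {\it A set of positive numbers is the set of exponents in $(1)$ for some $\Gamma$ if and only if it is an interval $(0,p)$, $0\le p\le\infty$. For each $p$ one may take $\Gamma$ in the Walsh system, with property A.}

\pt{Proof of Theorem 2.} We first construct invariant metrics on finite groups whose concentration is governed by $\tau$. We then transfer these metrics to a Rademacher chaos of degree two.

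Put $a(u)=\log_2(1/\tau(u))$ and $a_j=a(2^j)$. The sequence $a_j\ge0$ is non-decreasing and superadditive, and $a_j\ge cj-C$. Fix $c_0>0$ with $c_0\sum_{j\ge1}(1+a_j)^{-2}\le1/20$, and let
$$
\zeta_j=(2/c_0)\,(1+a_j)^3\,2^{-a_j}.
$$

\pt{1. Metric groups.} {\it Let $J\ge2$ and $a_J\ge1$. For all large $n$ there are a subadditive function $\kappa:Q=\F^n\to\{0,\dots,J\}$ with $\kappa(0)=0$, and non-empty sets $W\subset W'\subset Q$, such that:

{\rm (a)} for each $j\ge1$, some probability measure $\nu_j$ on $\{\kappa\le j\}$ satisfies $|\widehat\nu_j|^2\le\zeta_j$ at all non-trivial characters;

{\rm (b)} $W+\{\kappa<J\}\subset W'$, $\ |W|\ge\frac12\tau(2^J)|W'|$, and $|W'|\le2^{n/2+1}$.}

\vspace{2mm}
We use random generators, as in \cite{AR}. For each level $1\le j<J$ take
$$
m_j=\lceil c_0n\,2^{a_j}(1+a_j)^{-3}\rceil
$$
independent uniform elements of $Q$. Denote all these elements by $s_i$, $i\in I$, and their levels by $j(i)$. For $x\subset I$ put
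$$
s(x)=\sum_{i\in x}s_i,\qquad L(x)=\sum_{i\in x}a_{j(i)}.
$$
Let $\kappa(y)$ be the smallest of the number $J$ and the numbers $\sum_{i\in x}j(i)$ with $s(x)=y$. This function is subadditive.

For $j<J$ let $\nu_j$ be the empirical measure of the elements of level $j$. By Hoeffding's inequality, $|\widehat\nu_j|^2\le2n/m_j\le\zeta_j$ at all non-trivial characters, outside an event of probability at most $2^{n+1}e^{-n}$. For $j\ge J$ take the uniform measure. This gives (a).

For large $n$ we have $\sum_i(1+a_{j(i)})2^{-a_{j(i)}}\le n/16$. Hence
$$
Z:=\sum_{x\subset I}2^{-L(x)}=\prod_i(1+2^{-a_{j(i)}})\le2^{n/8}.
$$
The sets $W_r=\{s(x):L(x)\le r\}$ satisfy
$$
|W_r|\le Z2^r,\qquad r\ge0. \eqno(6)
$$
Under the probability $2^{-L(x)}/Z$ the mean of $L$ is at most $n/16$, so $L\le n/8$ with probability at least $1/2$. Thus for some integer $0\le r_0\le n/8+1$ the set $X_0=\{x:r_0-1<L(x)\le r_0\}$ has probability at least $1/n$. It follows that
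$$
Z2^{r_0}/(2n)\le|X_0|\le Z2^{r_0}\le2^{n/4+1}.
$$
The set $X_0$ does not depend on the $s_i$. So $s$ is injective on $X_0$ with probability at least $1-|X_0|^22^{-n}$. Fix an outcome for which this injectivity and (a) both hold.

Let $k=\lfloor n/(4a_J)\rfloor$. By (6),
$$
|W_{r_0+ka_J}|\le2n\,2^{ka_J}|W_{r_0}|,\qquad |W_{r_0+ka_J}|\le2^{n/2+1}.
$$
For large $n$ we have $(2n)^{1/k}\le2$. Hence some $r=r_0+ia_J$ with $0\le i<k$ satisfies $|W_{r+a_J}|\le2^{a_J+1}|W_r|$. Take $W=W_r$ and $W'=W_{r+a_J}$. If $\kappa(y)<J$, superadditivity of $(a_j)$ gives $y=s(x)$ with $L(x)\le a_J$, so $W+y\subset W'$. This proves (b).

\pt{2. A labelled graph.} {\it Let $\kappa:Q=\F^n\to\{0,\dots,J\}$ be any subadditive function with $\kappa(0)=0$. There is a finite regular bipartite graph whose edges $e=(v,w)$ carry characters $\lambda_e$ of $Q$, such that the following holds for every $y\in Q$. First, there are random variables $\xi_v,\xi'_w\in[-1,1]$ with
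$$
\lambda_e(y)=2^{\kappa(y)+1}\,\E\,\xi_v\xi'_w\quad\mbox{for every edge } e=(v,w). \eqno(7)
$$
Second, for all numbers $\alpha_v,\alpha'_w\in[-1,1]$,
$$
\big|{\rm Ave}_e\ \lambda_e(y)\,\alpha_v\alpha'_w\big|\le2^{-\kappa(y)}. \eqno(8)
$$}

Let $S=Q\setminus\{0\}$, and let $\pi:\F^S\to Q$ be the linear map which sends the basis vector ${\bf e}_s$ to $s$. Let $R=\ker\pi$, let $R^*$ be its dual space, and let $\sigma$ be a linear right inverse of $\pi$. Put $Y=\prod_{s\in S}\F^{2\kappa(s)}$, and for $t,t'\in Y$ put
$$
c(t,t')=(t_s\cdot t'_s)_{s\in S}\in\F^S.
$$
Each side of the graph is a copy of $Y\times R^*$. For every $t,t'\in Y$ and $z\in R^*$ we join $(t,z)$ to $(t',z')$, where $z'(r)=z(r)+c(t,t')\cdot r$ for $r\in R$. This edge receives the label
$$
\lambda_e(y)=(-1)^{c(t,t')\cdot\sigma y}.
$$

The identity (7) is trivial for $y=0$. For $y\ne0$ we have $\sigma y={\bf e}_y+r$ with $r\in R$, so
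$$
\lambda_e(y)=(-1)^{t_y\cdot t'_y}\,(-1)^{z(r)}\,(-1)^{z'(r)}.
$$
Each of the last two factors depends on one end of the edge only. For the first factor, take $N=4^{\kappa(y)}$ independent signs $\epsilon_l$, $l\in\F^{2\kappa(y)}$. With ${\rm sign}\,0=0$, symmetry gives
$$
\E\Big[{\rm sign}\Big(\sum_l(-1)^{t_y\cdot l}\epsilon_l\Big)\ \epsilon_{t'_y}\Big]
=(-1)^{t_y\cdot t'_y}\ \frac{\E|\sum_l\epsilon_l|}{N}.
$$
The last fraction is at least $(3N)^{-1/2}\ge2^{-\kappa(y)-1}$. After multiplying one factor by a number in $(0,1]$ we obtain (7).

To prove (8), expand $\alpha(t,z)=\sum_{r\in R}\alpha_r(t)(-1)^{z(r)}$, and similarly $\alpha'$. After averaging over $z$, the expression in (8) becomes
$$
\sum_{r\in R}{\rm Ave}_{t,t'}\ (-1)^{c(t,t')\cdot(\sigma y+r)}\,\alpha_r(t)\,\alpha'_r(t').
$$
Let $x=\sigma y+r$. The kernel $(-1)^{c(t,t')\cdot x}$ is a tensor product of Hadamard kernels, for $x_s=1$, and constant kernels, for $x_s=0$. On $L_2(Y)$ with the uniform probability its norm is $\prod_{s:\,x_s=1}2^{-\kappa(s)}$. This is at most $2^{-\kappa(y)}$, since $\pi x=y$ and $\kappa$ is subadditive. Now (8) follows from the Cauchy--Schwarz inequality and Parseval's identity.

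\pt{3. Removal of short cycles.} {\it There is $\Delta=\Delta(J)$ such that for every $g$ we may replace the graph by a simple bipartite graph, with at least one edge, with degrees at most $\Delta$ and with no cycle of length at most $g$. The new graph satisfies $(7)$, and
$$
\beta(y):=\max_{\alpha_v,\alpha'_w=\pm1}\big|{\rm Ave}_e\ \lambda_e(y)\,\alpha_v\alpha'_w\big|\le2^{-\kappa(y)}+2^{-J}. \eqno(9)
$$}

We use Erd\H{o}s's deletion method. Let $\eta=2^{-J}/3$, $m=\lceil4/\eta^2\rceil$ and $\Delta=\lceil8m/\eta\rceil$. Let $V$ be the number of vertices on one side. Replace each vertex by $M$ copies and draw $mVM$ independent edges. To draw an edge, choose an old edge uniformly, join uniformly chosen copies of its ends, and keep its label. The identity (7) is inherited.

Fix $y$ and the signs. By (8), applied to the means of the signs over the copies, the expected value of the average in (9) is at most $2^{-\kappa(y)}$ in modulus. By Hoeffding's inequality, all these averages are within $\eta$ of their expected values, outside an event of probability at most $2|Q|\,4^{VM}e^{-2VM}$. This tends to zero as $M\to\infty$.

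Now delete every edge which meets at least $\Delta$ other edges, and every edge on a cycle of length at most $g$; parallel edges count as a cycle of length two. An edge meets at most $2m$ others in expectation. The expected number of cycles of length $l$ is at most $(VM)^l(mVM)^lM^{-2l}$, which does not depend on $M$. So the expected fraction of deleted edges is at most $\eta/4+o(1)$. For large $M$ this fraction is at most $\eta$ with probability at least $1/2$. The deletion then changes each average by at most $2\eta$, and (9) follows.

\pt{4. The set $\Gamma$ and property A.} For every $J\ge2$ with $a_J\ge1$ carry out steps 1--3, with $n=n_J\ge J$. Choose $g=g_J\ge4$ so large that
$$
\psi(p)\ge\sqrt{\Delta(J)\,p}\quad\mbox{for all } p\ge g_J-2. \eqno(10)
$$
Take the disjoint union of these graphs. Let $y=(y_J)$ be uniform on $\prod_JQ_J$, and attach independent signs $\epsilon_v,\epsilon'_w$ to the vertices. The resulting group is isomorphic to $\{-1,1\}^{\mathbb N}$. Let $\Gamma$ consist of the distinct non-constant characters
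$$
\gamma_e=\lambda_e(y_J)\,\epsilon_v\epsilon'_w,\qquad e=(v,w)\ \mbox{an edge of the $J$-th graph}.
$$

Let $p\ge2$, and let $q$ be the even integer in $[p,p+2)$. Split a scalar polynomial as $h=h_1+h_2$, where $h_1$ comes from the graphs with $g_J\ge q$. These graphs have no cycle of length at most $q$. So a product of $q$ of their characters has mean zero unless each edge occurs an even number of times. Thus $h_1$ has the same $q$-th moment as a Rademacher sum, and $|h_1|_q\le\sqrt q\,|h|_2$.

By (10), the remaining graphs have degrees at most $\psi(p)^2/p$. By K\"onig's theorem their edges split into at most that many matchings. The characters of one matching are independent signs. Hence $|h_2|_q\le\sqrt q\,\psi(p)p^{-1/2}|h|_2$ by the Cauchy--Schwarz inequality. Since $\psi(p)\ge c\sqrt p$, property A follows.

\pt{5. Property B.} Let $f$ be a $\Gamma$-polynomial, and put $\varphi(y)=\E_{\epsilon,\epsilon'}\|f\|$. Two applications of the vector Khintchine inequality give $(\E_{\epsilon,\epsilon'}\|f\|^p)^{1/p}\le Cp\,\varphi(y)$. By the inequalities of Markov and of Paley and Zygmund, for every $y$ and every $\ell\ge1$,
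$$
\PP_{\epsilon,\epsilon'}(\|f\|>C\ell\,\varphi(y))\le e^{-\ell},\qquad
\PP_{\epsilon,\epsilon'}(\|f\|\ge\varphi(y)/2)\ge c_1>0. \eqno(11)
$$
Assume $G_f(1)\le c_1/2$. Then the set $A=\{\varphi\le2\}$ has probability at least $1/2$.

Fix $j\ge1$. Let $\nu$ be the product of the measures $\nu_j$ on the finitely many groups $Q_J$ on which $f$ depends. Its non-trivial Fourier coefficients satisfy $|\widehat\nu|^2\le\zeta_j$. If $y'$ lies in the support of $\nu$, then (7) gives one representation $\lambda_e(y'_J)=2^{j+1}\E\,\xi_v\xi'_w$ for all edges at once, because different graphs have no common vertex. The contraction principle, applied to $\epsilon$ and to $\epsilon'$, yields
$$
\varphi(y+y')\le2^{j+1}\varphi(y).
$$
So $B=\{\varphi>2^{j+2}\}$ does not meet $A+{\rm supp}\,\nu$. By Parseval's identity,
$$
0=\E[1_B\,(\nu*1_A)]\ge\PP(A)\PP(B)-\sqrt{\zeta_j\,\PP(A)\PP(B)} .
$$
Consequently
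$$
\PP(\varphi>2^{j+2})\le2\zeta_j. \eqno(12)
$$

Given $u\ge1$, put $\ell=\log(e/\tau(u))$. Let $v\ge2$, and let $j$ be the least integer with $2^j\ge uv$. Then $a_j=a(u)+d$, where $d\ge a(v)\ge c\log v-C$. Hence
$$
2\zeta_j\le C\ell^3(1+d)^32^{-d}\,\tau(u)\le C\ell^3v^{-c}\,\tau(u).
$$
For $v=C_2\ell^{b-1}$, with $C_2$ and $b$ large enough, this is at most $\tau(u)/2$. Now (11) and (12) give $G_f(Cu\ell^b)\le\tau(u)/2+\tau(u)/e\le\tau(u)$. We pass to bounded fields as in step 1 of the proof of Theorem 1. This proves B. In particular $\tau_\Gamma$ exists.

\pt{6. Property C.} Fix $J$, and let $W,W'\subset Q_J$ be the sets of step 1. Let $f$ be the $\ell_\infty$-valued polynomial with coordinates
$$
2^{J-1}\,{\rm Ave}_e\ \lambda_e(t)\,\alpha_v\alpha'_w\,\gamma_e .
$$
Here $e$ runs over the $J$-th graph, and the coordinates are indexed by $t\in W$ and by all choices of signs $\alpha,\alpha'$. Then
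$$
\|f\|=2^{J-1}\max_{t\in W}\beta(y_J+t).
$$
This equals $2^{J-1}$ for $y_J\in W$. If $y_J\notin W'$, then $\kappa(y_J+t)=J$ for all $t\in W$, so $\|f\|\le1$ by (9). Therefore
$$
0<G_f(1)\le2^{1-n_J/2},\qquad G_f(2^{J-2})/G_f(1)\ge|W|/|W'|\ge\tau(2^J)/2 .
$$
For every $\delta$ we get $\rho_\delta(2^{J-2})\ge\tau(2^J)/2$ for all large $J$. Since $\tau(Cu)\le\tau(u)/2$ for a suitable $C$, this proves C.

Finally, apply steps 2--4 to $Q_J=\F^J$, with $\kappa=J$ outside the origin. Property A holds as before. The polynomial above, with $W=W'=\{0\}$, gives $\rho_\delta(2^{J-2})=1$ for every $\delta$ and all large $J$. By (5), $p_\Gamma=0$. \hfill$\Box$

\section{Large sets of characters.}

A chaos of fixed degree contains polynomially many characters of $\F^n$. The inequality (1) can hold for exponentially many.

\pt{Theorem 3.} {\it There are absolute constants $\alpha>0$ and $K$ such that, for all large $n$, some set $\Gamma$ of at least $2^{\alpha n}$ characters of $\F^n$ satisfies $|f|_4\le K|f|_1$ in all Banach spaces.}

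\pt{Proof.} We use the method of Lata{\l}a and Oleszkiewicz \cite{LO} on the quotient of the cube by a code. Cayley graphs built from codes, in which small sets expand although many eigenvalues are large, appear in \cite{BG}. There the expansion is stronger, but the number of large eigenvalues is subpolynomial in the order of the group.

\pt{1.} Identify characters with subsets of $\{1,\dots,n\}$, and let $H_2$ be the binary entropy. Since $H_2(t\eta)\sim t\eta\log_2(1/\eta)$ as $\eta\to0$, we can fix a small $\eta>0$ with
$$
c:=H_2(0.99\eta)-H_2(0.91\eta)-2.8\eta>0.
$$
Let ${\cal C}$ be the kernel of a uniform random $k\times n$ matrix over $\F$, where $k=\lceil nH_2(0.99\eta)\rceil$. Any $m$ linearly independent vectors lie in ${\cal C}$ with probability $2^{-km}$. Put $D=\lfloor\eta n\rfloor$ and
$$
\Gamma=\{\gamma\in{\cal C}:|\gamma|=D\},\qquad {\cal L}=\{\gamma\in{\cal C}:|\gamma|\le1.4\eta n\}.
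$$
The following three events have probabilities tending to one.

First, all non-zero words of ${\cal C}$ have weight greater than $0.98\eta n$, by the union bound.

Second, $|\Gamma|\ge2^{\alpha n}$ with $\alpha=(H_2(\eta)-H_2(0.99\eta))/2$. This follows from pairwise independence and Chebyshev's inequality.

Third, every $w\ne0$ has at most $2^m$ representations as a sum of two elements of ${\cal L}$, where $m=\lceil2/c\rceil$. Indeed, on the first event, $\gamma,\gamma+w\in{\cal L}$ implies $|w|\le2.8\eta n$ and
$$
|\gamma\setminus w|=(|\gamma|+|\gamma+w|-|w|)/2\le0.91\eta n .
$$
For each $w$ this leaves a deterministic set of at most $2^{k-cn}$ candidates $\gamma$. The probability that, for some $w$, the code contains $m$ independent candidates is at most $2^n2^{-cnm}\le2^{-n}$.

\pt{2.} Fix such a code. By the third property and the Cauchy--Schwarz inequality, $|h|_4^4\le(1+2^m)|h|_2^4$ for real $h$ with spectrum in ${\cal L}$. By duality, every real function $\phi$ satisfies
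$$
\sum_{\gamma\in{\cal L}}\widehat\phi(\gamma)^2\le B\,|\phi|_{4/3}^2,\qquad B=(1+2^m)^{1/2}. \eqno(13)
$$
Let $U_i$ be the translation by the $i$-th basis vector, and let ${\cal N}=\frac12\sum_i(I-U_i)$, so that ${\cal N}\gamma=|\gamma|\gamma$. A $\Gamma$-polynomial satisfies $(n-2D)f=\sum_iU_if$. By the triangle inequality, $g=\|f\|$ satisfies ${\cal N}g\le Dg$. Moreover $g^2$ is invariant under translations by ${\cal C}^\perp$, so its spectrum lies in ${\cal C}$. Using $(s-t)(s^3-t^3)\ge\frac34(s^2-t^2)^2$ and then (13), we obtain
$$
\eta n\,|g|_4^4\ \ge\ \E\,g^3{\cal N}g\ \ge\ \tfrac34\,\E\,g^2{\cal N}(g^2)\ \ge\ 1.05\,\eta n\,\big(|g|_4^4-B|g|_{8/3}^4\big).
$$
Thus $|g|_4^4\le21B\,|g|_{8/3}^4$, and H\"older's inequality finishes the proof. \hfill$\Box$

\vspace{4mm}
Our last example is explicit and admits all exponents.

\pt{Theorem 4.} {\it Let $A$ be a uniform random $n\times n$ matrix over $\F$, and let
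$$
f=\sum_{w\in\F^n\setminus\{0\}}(-1)^{w^\top Aw}\,x_w ,
$$
with coefficients in any Banach space. Then $|f|_p\le C^p\,|f|_2$ for all $p\ge2$, where $C$ is an absolute constant. For $4\le p\le4n$ the factor $C^p$ cannot be replaced by a number smaller than $2^{p/16-1}$, even for scalar coefficients.}

\pt{Proof.} A {\it restriction of order $j$} is a non-empty set of matrices given by prescribing $Av$ for $v\in V_1$ and $v^\top A$ for $v\in V_2$, where $\dim V_1+\dim V_2=j$. We use the expansion theorem of Khot, Minzer and Safra \cite{KMS}, in the quantitative form proved by Ellis, Kindler and Lifshitz \cite{EKL}:

\vspace{2mm}
{\it There is an absolute constant $C_0>0$ with the following property. Let $r\ge1$ be an integer, and let the set $B$ have density at most $2^{-C_0r^2}$ in every restriction of order at most $r+1$. Then the sum of a uniform element of $B$ and an independent uniform matrix of rank one lies in $B$ with probability at most $2^{-r}$.}

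\pt{1.} Let $g=\|f\|$ and $s\ge2$. We claim that the $L_s$ norm of $g$, conditioned on a restriction of order $j$, is at most $2^{j+1}|g|_s$.

Let $V=V_1+V_2$, and let $U$ be a uniform random complement of $V$. Let $f_U$ be the part of the sum with $w\in U$. Each $w\notin V$ belongs to $U$ with probability $2^{-\dim V}$. Hence
$$
g\le\sum_{w\in V\setminus\{0\}}\|x_w\|+2^j\,\E_U\|f_U\|.
$$
Here $\|x_w\|\le|g|_s$. The polynomial $f_U$ is the conditional expectation of $f$ given the block of $A$ on $U\times U$. This block is independent of the restriction. So the conditional $L_s$ norm of $f_U$ equals $|f_U|_s\le|g|_s$, and the claim follows.

\pt{2.} Let ${\cal T}$ be the averaging operator for $A\mapsto A+zl^\top$, where $z,l\in\F^n$ are independent and uniform. It multiplies a character given by a matrix of rank $k$ by $2^{-k}$. Hence ${\cal T}$ is positive semidefinite, $f=2{\cal T}f$, and $g\le2{\cal T}g$.

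Take $r=\lceil2s\rceil+2$ and $u_0=2^{r+2+C_0r^2/s}|g|_s\le C^s|g|_s$. By step 1 and Markov's inequality, the sets $B_u=\{g>u\}$ with $u\ge u_0$ satisfy the hypothesis of the expansion theorem. If one of them is non-empty, then $r+1<n$, because a single matrix is a restriction of order $n$. In that case $\PP(zl^\top=0)\le2^{-r}$. By the Cauchy--Schwarz inequality for ${\cal T}$,
$$
\E[1_{B_u}{\cal T}1_{B_v}]\le2^{1-r}\sqrt{G_f(u)G_f(v)},\qquad u,v\ge u_0 .
$$
Let $u\ge4u_0$. Integrate $g\le2{\cal T}g$ over $B_u$, using $g\le u/4+\int_{u/4}^\infty1_{B_v}dv$. This gives
$$
\sqrt{G_f(u)}\le\frac{2^{3-r}}{u}\int_{u/4}^\infty\sqrt{G_f(v)}\,dv .
$$
Let $M=\sup_{v>0}v^s\sqrt{G_f(v)}$, which is finite. The last inequality shows that $u^s\sqrt{G_f(u)}\le2^{1-r}4^sM\le M/2$ for $u\ge4u_0$. So $M\le(4u_0)^s$, that is, $G_f(v)\le(4u_0/v)^{2s}$. Therefore
$$
|g|_{3s/2}\le8u_0\le C^s|g|_s .
$$
Apply this for $s=2(3/2)^i$, $i=0,1,\dots$, until the exponent $p$ is reached. The sum of the values of $s$ used is $O(p)$, which proves the upper bound.

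\pt{3.} Let $x_w$ be the indicator of a subspace of dimension $k=\lfloor p/4\rfloor$. Then $|f|_2^2=2^k-1$, and $f=2^k-1$ with probability at least $2^{-k^2}$. Hence $|f|_p/|f|_2\ge2^{k/4-1/2}\ge2^{p/16-1}$. \hfill$\Box$

\pt{Remark 1.} Let $0<p<\infty$, and let $\Gamma$ be the set given by the Corollary. By property A and the Paley--Zygmund inequality, every bounded $\Gamma$-field satisfies
$$
\sup_t\ \sup_{q\ge2}\ |\theta(t)|_q/\psi(q)<\infty .
$$
So it is centered and bounded in the Grand Lebesgue Space $G\psi$, and the assumptions of $H$ hold. The maxima of all these fields have finite moments of every order less than $p$. For one continuous field, the maximum has an infinite moment of order $p$.

\pt{Remark 2.} A standard way to prove (1) is hypercontractivity. One finds a measure $\mu$ with $\widehat\mu=1$ on $\Gamma$, such that convolution with $|\mu|$ maps $L_a$ into $L_b$ for some $1\le a<b<\infty$. Jensen's inequality then gives $|f|_{bs}\le C|f|_{as}$ for all $s\ge1$, so the constant in (1) grows at most polynomially in $p$. No such measure exists when $0<p_\Gamma<\infty$. For the sets of Theorem 4, none exists with bounds independent of $n$. Thus Kahane's inequality can hold for all exponents without hypercontractivity.

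\pt{Remark 3.} Three questions are left open. Because of the logarithmic factor, Theorem 2 does not determine $\tau_\Gamma$ for tails as light as $\exp(-u^\epsilon)$. Our examples consist of Walsh functions, and we have not transferred them to the trigonometric system. Finally, we do not know whether Theorem 3 holds with arbitrarily large exponents in place of $4$.

\end{document}
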